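# SMOOTH LINEARIZATION OF CONSTRAINT SYSTEMS AT REGULAR POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $C$ be a closed convex set with nonempty interior. We ask when a smooth system $h(x)=0$, $x\in C$, can be turned into its linearization at a regular point by a smooth change of variables preserving $C$. At the vertex of a cone, this is possible for all regular systems exactly when the cone is the whole space, a half-space, or a second-order cone. For general $C$, the tangent cone must be one of these.

For products of lines, half-lines and semidefinite cones, we characterize the derivatives for which a Taylor polynomial of fixed degree determines the system. For such derivatives the degree $\max\{1,\delta-1\}$ suffices, where $\delta$ is the degree of degeneracy of the point. This bound is exact when the nullity of the point is at least $\delta+2$.

## SIGNIFICANCE AND EXPLANATION

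In nonlinear programming one often replaces the constraints by their linearizations. Under the usual regularity condition this is correct to first order. It is sometimes exact, in that the nonlinear constraints are just the linear ones written in curved coordinates.

This paper shows that second-order cones are the only nontrivial cones at whose vertex regularity always makes the linearization exact. It also finds degenerate points of ordinary nonlinear programs at which the linearization is exact. For example, a corner in three dimensions bounded by five curved faces, each contributing a face to the tangent cone, can always be straightened. With six faces this can fail.

## 1. Introduction: the linearization question.

We study a system

$$h(x)=0,\qquad x\in C, \tag{1.1}$$

near a solution $x_0$, which we place at the origin. Here $h$ is a $C^\infty$ function from a neighborhood of the origin in $\mathbb R^n$ to $\mathbb R^m$, and $C$ is closed and convex. We assume that $C$ has nonempty interior, as can be arranged by passing to its affine hull. Write $D=h'(0)$ and $K=\ker D$, and let $T$ be the tangent cone to $C$ at $0$. The linearization of (1.1) is

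$$Dx=0,\qquad x\in C. \tag{1.2}$$

Following Robinson [14], we denote the two solution sets by $F$ and $LF$. We call the system, or $D$, *regular* if $D$ is onto and $K$ meets $\operatorname{int}C$ (equivalently, $\operatorname{int}T$).

Robinson introduced regularity there as a criterion for $F$ to resemble $LF$, and he proved that the two sets then have the same tangent cone. His tool is a coordinate system that straightens $h^{-1}(0)$. It need not respect $C$, so he enforces the constraint $x\in C$ one arc at a time. We ask when the coordinate system itself can be made to respect $C$.

DEFINITION: Two functions $h_0,h_1$, vanishing at $0$ with derivative $D$, are *$C^s$-equivalent* if there is a local $C^s$ diffeomorphism $\Psi$, with $\Psi(0)=0$ and $\Psi'(0)=I$, that near $0$ carries $C$ onto $C$ and $h_0^{-1}(0)$ onto $h_1^{-1}(0)$. The system (1.1) is *$C^s$-linearizable* if $h$ is $C^s$-equivalent to $D$. The *order* $\kappa(D)$ is the least $r\ge1$ such that any two such $C^\infty$ functions with the same Taylor polynomial of degree $r$ are $C^\infty$-equivalent. If there is no such $r$, then $\kappa(D)=\infty$.

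Thus $\kappa(D)=1$ means that every system with derivative $D$ is $C^\infty$-linearizable. Regularity does not ensure this. Take

$$C=\{(u_1,u_2,x_1,x_2)\mid x_1,x_2\ge0\},\qquad h=x_1-x_2-u_1u_2 .$$

Then $LF$ is a three-dimensional half-space. But $F$ is a copy of $\{x_1\ge\max(0,u_1u_2)\}$, which has creases arbitrarily near the origin.

The classical sufficient condition for $F$ to be diffeomorphic to $LF$ is nondegeneracy. It was used by Robinson [15] for polyhedral sets and later extended to cone-reducible sets [2]. Under regularity alone there are topological and metric results, such as [7] and [12]. Hamada, Hayano and Teramoto have classified the equality and inequality systems occurring in generic four-parameter families, under an equivalence close to ours; see [8].

In singularity theory our question is one of finite determinacy. The method of Section 2 is Mather's [13], and the finiteness criterion in Theorem 4.1(a) is a version of Damon's transversality criterion [5]. For families of matrices, see the classification of simple germs in [3] and the general determinacy bounds in [1]. To our knowledge, the characterization in Section 3 and the exact orders in Section 4 are new.

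Section 2 reduces the question to linear algebra. Section 3 identifies the cones for which regularity alone suffices. Section 4 studies $\kappa(D)$ for the sets used in nonlinear and semidefinite programming.

## 2. Construction of coordinates preserving $C$; tangent fields.

Call a vector field $\xi$ *tangent* to $T$ if $\langle y,\xi(x)\rangle=0$ whenever $x\in T$ and $y$ belongs to the normal cone $N_T(x)$. Combinations of tangent fields with variable coefficients are tangent.

The local flow of a smooth tangent field, even a time-dependent one, preserves $T$. Indeed, let $\pi$ be the projection on $T$. Along a trajectory, the derivative of $\frac12|x-\pi x|^2$ is $\langle x-\pi x,\xi(x)-\xi(\pi x)\rangle=O(|x-\pi x|^2)$, and Gronwall's inequality applies.

Let $\mathcal V_j$ be the space of tangent fields whose components are forms of degree $j$. Let $\mathcal P_j$ be the space of maps from $K$ to $\mathbb R^m$ whose components are forms of degree $j$.

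LEMMA 2.1: *Suppose that a local diffeomorphism $\Psi$ preserves $C$ and that $\Psi(x)=x+\xi(x)+o(|x|^i)$, where $\xi$ is a homogeneous polynomial field of degree $i\ge2$. Then $\xi\in\mathcal V_i$.*

PROOF: As $t\downarrow0$,

$$\Psi_t(x):=t^{-1}\Psi(tx)=x+t^{i-1}\xi(x)+o(t^{i-1})$$

uniformly on bounded sets. On such sets $\Psi_t$ maps $t^{-1}C$ into itself.

A point $x$ of the cone generated by $C$ lies in $t^{-1}C\subset T$ for all small $t$. For small $s>0$, the convergence of Euler's method shows that the $\lfloor st^{1-i}\rfloor$-th iterate of $\Psi_t$ at $x$ tends to the time-$s$ flow of $\xi$ from $x$. That point therefore lies in $T$. By continuity the same holds for every $x\in T$, so $\langle y,\xi(x)\rangle\le0$ for $y\in N_T(x)$. Applying this to $\Psi^{-1}$ gives the opposite inequality. This completes the proof.

We call $C$ *conical* if some local $C^\infty$ diffeomorphism, fixing $0$ with derivative $I$, carries $C$ onto $T$.

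THEOREM 2.2: *Let $D$ be regular, let $j\ge2$, and consider the condition*

$$\{\,D\xi|_K \mid \xi\in\mathcal V_j\,\}=\mathcal P_j. \tag{2.1}$$

(a) *If every system with derivative $D$ and with $h$ of degree at most two is $C^2$-linearizable, then (2.1) holds for $j=2$.*

(b) *If $C$ is conical, then $\kappa(D)\le j-1$ if and only if (2.1) holds.*

PROOF: For (a), let $h(x)=Dx-q(x)$ with $q$ homogeneous quadratic. Let the equivalence $\Psi(x)=x+\xi(x)+o(|x|^2)$ carry $K$ onto $h^{-1}(0)$. Then $\xi\in\mathcal V_2$ by Lemma 2.1, and expanding $h\circ\Psi=0$ on $K$ gives $D\xi=q$ there.

In (b) we may assume $C=T$, since composition with a fixed diffeomorphism preserves equality of Taylor polynomials.

(necessity): Let $q$ be homogeneous of degree $j$, and let $\Psi$ be an equivalence from $D$ to $D-q$. Write $\Psi(x)=x+\xi(x)+o(|x|^i)$, starting with $i=2$. As above, $\xi\in\mathcal V_i$. On $K$ we have $D\xi=0$ if $i<j$, and $D\xi=q$ if $i=j$.

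If $i<j$, the time-one flow $\phi$ of $-\xi$ preserves both $T$ and $K$. Replacing $\Psi$ by $\Psi\circ\phi$ lets us increase $i$ by one. We eventually reach $i=j$, which proves (2.1).

(sufficiency): Suppose that $h_1-h_0=O(|x|^j)$, and put $h_t=h_0+t(h_1-h_0)$ for $t\in[0,1]$. Let $P$ be a linear projector onto $K$. As in [14, Th. 2.1], the implicit-function theorem parametrizes $h_t^{-1}(0)$ near $0$ by a smooth function $x(t,y)=y+O(|y|^2)$ of $y\in K$, with $Px(t,y)=y$.

Choose $\xi_i\in\mathcal V_j$ such that the maps $b_i=D\xi_i|_K$ form a basis of $\mathcal P_j$. At $x=x(t,y)$, Taylor's formula with integral remainder gives

$$h_t'(x)\xi_i(x)=\sum_l E_{il}(t,y)b_l(y),\qquad (h_1-h_0)(x)=\sum_l c_l(t,y)b_l(y),$$

with smooth coefficients and $E(t,0)=I$. Inverting $E$, we find smooth functions $a_i(t,y)$ such that the field

$$v_t(x)=\sum_i a_i(t,Px)\,\xi_i(x)$$

satisfies $h_t'(x)v_t(x)=-(h_1-h_0)(x)$ whenever $h_t(x)=0$. Thus $(1,v_t)$ is tangent to the manifold $\{(t,x)\mid h_t(x)=0\}$.

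Since $v_t=O(|x|^2)$, its flow exists near $0$ up to time one and has derivative $I$ at $0$. The time-one map preserves $T$ and carries $h_0^{-1}(0)$ onto $h_1^{-1}(0)$. This completes the proof.

For conical $C$ there is therefore a dichotomy. Either all systems with derivative $D$ are $C^\infty$-linearizable, or some quadratic one is not even $C^2$-linearizable.

## 3. First application: cones for which regularity suffices.

A *second-order cone* is the image of $\{x\mid x_1\ge(x_2^2+\dots+x_n^2)^{1/2}\}$ under an invertible linear map. In the next theorem $m$ ranges over all possible values.

THEOREM 3.1: *If every regular system (1.1) with $h$ of degree at most two is $C^2$-linearizable, then $T$ is $\mathbb R^n$, a half-space, or a second-order cone. Conversely, if $T$ is one of these and $C$ is conical, then every regular system is $C^\infty$-linearizable.*

The converse is a variant of the Morse lemma. The first assertion assumes no smoothness of $C$; we shall derive smoothness from the supply of quadratic tangent fields. Such fields also occur in a different characterization of ellipsoids [9].

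Besides Bertini's theorem, we need the following duality. Let $g$ be a form of degree $d\ge2$ without repeated factors in $S=\mathbb C[x_1,\dots,x_k]$, where $k=2$ or $3$. Let $J$ be the ideal of its partial derivatives, $J^{\rm sat}$ the saturation of $J$, and $A=J^{\rm sat}/J$. Subscripts denote degrees. Then there are perfect pairings

$$A_i\times A_{k(d-2)-i}\to\mathbb C,\qquad \langle pa,b\rangle=\langle a,pb\rangle\quad(p\in S). \tag{3.1}$$

If $g$ is nonsingular away from $0$, then $A=S/J$ and this is Macaulay's theorem. For the general case see [16], [17].

PROOF (sufficiency): We verify (2.1) for $j=2$. If $T$ is $\mathbb R^n$ or a half-space, then $D$ maps $T\cap(-T)$ onto $\mathbb R^m$, and every field with values in that subspace is tangent.

Now let $T$ be a second-order cone, with symmetric bilinear form $B$. Since $K$ meets $\operatorname{int}T$, the form $B$ is nondegenerate on $K$. Take $a\in K$, a vector $w$ that is $B$-orthogonal to $K$, and a linear form $\ell$. The field

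$$\xi(x)=\ell(x)\,[B(a,x)w-B(w,x)a]$$

is tangent, because $B(x,\xi(x))=0$. On $K$ we have $D\xi=\ell(x)B(a,x)Dw$, and these maps span $\mathcal P_2$.

(necessity): For $n\le2$ every closed convex cone with interior is on the list. We may therefore assume $n\ge3$ and $T\ne\mathbb R^n$. By Theorem 2.2(a):

$(*)$ *If a subspace $K$ meets $\operatorname{int}T$, then every homogeneous quadratic map $K\to\mathbb R^n/K$ is induced by a field in $\mathcal V_2$.*

For $z\in\mathbb C^n\setminus\{0\}$, let $W_z$ be the complex span of $\{\xi(z)\mid\xi\in\mathcal V_2\}$. It contains $z$, because the radial fields $\ell(x)x$ are tangent. If $K$ is as in $(*)$ and its complexification $K_{\mathbb C}$ contains $z$, then $W_z+K_{\mathbb C}=\mathbb C^n$. Taking for $K$ the span of an interior point of $T$ and the real vectors of $W_z+\overline{W_z}$, we obtain

$$\dim\,(W_z+\overline{W_z})\ge n-1\qquad(z\ne0). \tag{3.2}$$

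*Step 1: the boundary is algebraic.* Let $\Sigma=\partial T\setminus\{0\}$. For $x\in\Sigma$, (3.2) shows that $N_T(x)$ is a ray and that $\dim W_x=n-1$. If $T$ contains a line $\mathbb Rx$, then $N_T(0)=N_T(x)$, so $T$ is a half-space. Assume from now on that $T$ is pointed.

Then $\Sigma$ is a connected topological manifold of dimension $n-1$. Composing the flows of $n-1$ fields of $\mathcal V_2$ that are independent at $x\in\Sigma$ gives an analytic immersion into $\Sigma$. It is open by invariance of domain. Hence $\Sigma$ is a connected analytic hypersurface.

At an interior point $e$, condition $(*)$ with $K=\mathbb Re$ gives $W_e=\mathbb C^n$. The determinant of $n$ suitable fields is therefore a nonzero form vanishing on $\Sigma$. By analyticity, one of its irreducible complex factors $f$ vanishes on all of $\Sigma$. For dimensional reasons $\Sigma$ is Zariski dense in

$$H=\{z\in\mathbb C^n\mid f(z)=0\},$$

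and we may take $f$ real. Its degree $d$ is at least $2$.

If $d=2$, a compact base of $T$ has its boundary in a quadric. It is then an ellipsoid, and $T$ is a second-order cone. It remains to exclude $d\ge3$.

*Step 2: properties of $f$.* The Gauss map of the boundary of a compact base is onto a sphere. By Sard's theorem it is nonsingular on a nonempty open set. So at some $x\in\Sigma$ with $\nabla f(x)\ne0$, the form $f''(x)$ restricted to the tangent hyperplane has kernel $\mathbb Rx$. Since $f''(x)x=(d-1)\nabla f(x)$, the matrix $f''(x)$ is nonsingular. Thus

$$\det f''\ \text{ does not vanish identically on } H. \tag{3.3}$$

For $\xi\in\mathcal V_2$, the derivative $\xi f=\langle\nabla f,\xi\rangle$ vanishes on $\Sigma$, so it is divisible by $f$. This has two consequences.

First, the complex flow of $\xi$ preserves $H$ and hence its singular locus $\operatorname{Sing}H$. So $W_z$ is tangent to $\operatorname{Sing}H$ at each smooth point $z$ of that locus.

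Second, by Euler's identity we can subtract a radial field from $\xi$ to make $\xi f=0$. Radial fields induce the zero map $K\to\mathbb R^n/K$. Hence $(*)$ remains true with $\mathcal V_2$ replaced by

$$\mathcal V^0=\{\xi\in\mathcal V_2\mid\xi f=0\}.$$

*Step 3: generic sections.* Real subspaces meeting $\operatorname{int}T$ are Zariski dense in each complex Grassmannian, so we may choose them generically. Let $K$ be such a subspace, of dimension $k\in\{2,3\}$ with $k<n$. Use the notation of (3.1) for $g=f|_K$, and put $i=k(d-2)-(d-1)$. We claim that

$$A_i=S_2A_{i-2}\quad\Longrightarrow\quad\text{the projective map }\nabla g\text{ is generically one-to-one.} \tag{3.4}$$

Let $v\in\mathbb R^n$ and let $q$ be a real quadratic form on $K$. Some $\xi\in\mathcal V^0$ agrees on $K$ with $qv$ modulo $K$. Then $\xi f=0$ gives $q\,\partial_vf|_K\in J$. Thus $\partial_vf|_K$ defines an element of $A_{d-1}$ annihilated by $S_2$.

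If $A_i=S_2A_{i-2}$, this element is zero by (3.1). Since $v$ is arbitrary, $(\nabla f)|_K$ is then a linear function of $\nabla g$.

By (3.3), the projective map $\nabla f$ has finite generic fibres. A generic proper subspace through a generic point misses the other points of its fibre. So $(\nabla f)|_K$ is generically one-to-one, and hence so is $\nabla g$. This proves (3.4).

Now take $k=2$. Then $g$ has distinct roots, $A=S/J$, and $i=d-3$. If $d\ge5$, the hypothesis of (3.4) holds, whereas $\nabla g$ has degree $d-1>1$. Therefore $d\le4$.

*Step 4: $d\ne3$.* Let $d=3$, and suppose first that $H$ is nonsingular away from $0$. The partial derivatives $f_a$ then form a regular sequence, so $\mathcal V^0$ lies in the span of the fields $f_ae_b-f_be_a$. Choose coordinates in which the hyperplane $x_n=0$ meets $\operatorname{int}T$. The last components of these fields span a space of dimension at most $n-1$. But $(*)$ requires dimension $n(n-1)/2>n-1$.

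Otherwise, let $Z\neq\{0\}$ be a component of $\operatorname{Sing}H$. For singular points $z,w$ of a cubic we have

$$f(sz+tw)=0,\qquad \nabla f(sz+tw)=st\,f''(z)w .$$

Differentiating along $(s,t)=(1+\tau,1-\tau)$ at $\tau=0$ gives $f''(z+w)(z-w)=0$. Thus addition maps $Z\times\overline Z$ into $\{f=\det f''=0\}$, which has dimension at most $n-2$ by (3.3).

For generic $z\in Z$, the derivative of addition at $(z,\bar z)$ therefore has rank at most $n-2$. Its image contains $W_z+\overline{W_z}$, contradicting (3.2).

*Step 5: $d\ne4$.* Let $d=4$, and let $Z$ be the union of the components of $\operatorname{Sing}H$ of dimension $n-2$. Take a generic three-dimensional $K$ meeting $\operatorname{int}T$; if $n=3$, take $K=\mathbb R^3$.

By Bertini's theorem, $g=f|_K$ defines an irreducible plane quartic. Its singular points are the points of $Z\cap K_{\mathbb C}$, and these are smooth points of $\operatorname{Sing}H$. None is real, since a real one would have $W_z=\overline{W_z}$ of dimension at most $n-2$. By the genus formula, the quartic is therefore smooth, or has exactly two conjugate nodes, or has exactly two conjugate cusps.

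Suppose that $n=3$. Let $s$ be the dimension of the space of relations with quadratic coefficients among the three partial derivatives. Then $\dim(S/J)_5=21-18+s$. By (3.1),

$$3+s=\dim A_1+\dim(S/J^{\rm sat})_5 .$$

The right side is $3$ for a smooth curve. Otherwise it is at most $1+4$, because only one line contains both singular points and the singular scheme has length at most $4$. Hence $\dim\mathcal V^0\le s\le2$. But $(*)$, applied to a two-dimensional subspace, requires $\dim\mathcal V^0\ge3$.

Suppose next that $n\ge4$ and that the quartic is smooth or nodal. In the smooth case $A_3=S_2A_1$. In the nodal case, put the nodes at $(1,0,0)$ and $(0,1,0)$. Then $J^{\rm sat}=(x_3,x_1x_2)$, and $g\equiv c\,x_1^2x_2^2$ modulo $x_3$ with $c\ne0$. It follows that $J^{\rm sat}_3=x_3S_2+J_3$, so again $A_3=S_2A_1$. However, $\nabla g$ has degree $9$ in the first case and $9-2=7$ in the second. This contradicts (3.4).

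There remains the case of two cusps with $n\ge4$. Here $Z$ has degree two, and $f''$ has rank one at its generic points. A reduced cone of degree two and pure codimension two either lies in a hyperplane or consists of two subspaces that together span $\mathbb C^n$.

In the latter case the subspaces are $\{u_1=u_2=0\}$ and $\{w_1=w_2=0\}$, for four independent linear forms. Since $f$ is singular along both,

$$f=au_1^2+2bu_1u_2+cu_2^2,$$

with $a,b,c$ quadratic in $w_1,w_2$. The rank condition gives $b^2=ac$, so $af=(au_1+bu_2)^2$. As $f$ is irreducible of degree four, this forces $a=b=0$. Then $f=cu_2^2$, a contradiction.

Thus the ideal of $Z$ is $(\ell,Q)$, with $\ell$ linear, $Q$ quadratic, and both real. On $\{\ell=0\}$ the form $f$ is a nonzero multiple of $Q^2$. After scaling, $f=Q^2+\ell p$, and $p\in(\ell,Q)$ because $f$ is singular along $Z$. Completing the square gives $f=Q^2+\ell^2R$, with a new $Q$. The rank condition gives $R\in(\ell,Q)$, and completing the square again gives

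$$f=Q^2+\ell^3\ell' .$$

The real linear form $\ell'$ is independent of $\ell$, because $f$ is irreducible.

Let $\xi\in\mathcal V^0$. Since $\xi$ is tangent to $Z$, we have $\xi\ell=\alpha\ell+\beta Q$. Reducing $\xi f=0$ modulo $Q$ shows that $Q$ divides $\ell^3(3\alpha\ell'+\xi\ell')$. Hence $\xi\ell'\in(\ell',Q)$.

As $n\ge4$, the forms $\ell,\ell',Q$ have a common zero $z\ne0$. At that point $W_z$, and hence also $\overline{W_z}$, lies in $\{\ell=\ell'=0\}$. This contradicts (3.2) and completes the proof.

## 4. Second application: orthants and semidefinite cones; the order $\kappa(D)$.

For other cones the answer must depend on $D$. In this section $C$ is a translate of a product of lines and cones of positive semidefinite real symmetric matrices. Matrices of order one give the nonnegative variables of ordinary nonlinear programming.

Such a set is conical. Indeed, near a matrix $\operatorname{diag}(\Lambda,0)$ with $\Lambda$ positive definite, we can use the standard Schur complement coordinates

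$$\begin{pmatrix}A&B\\B^{\mathsf T}&X\end{pmatrix}\mapsto(A-\Lambda,\ B,\ X-B^{\mathsf T}A^{-1}B).$$

Accordingly we write

$$T=\{(u,X)\mid u\in U,\ X\succeq0\},$$

where $U$ is a vector space and $X$ is a block-diagonal symmetric matrix. The order $\nu$ of $X$ is the total *nullity* of $x_0$. For an orthant, it is the number of active bounds.

Let $L$ be the space of block-diagonal symmetric matrices $Y$ such that $\operatorname{tr}XY=0$ for all $(u,X)\in K$. Put

$$k=\dim K,\qquad \delta=\dim L=m-\dim D(U).$$

We call $\delta$ the *degree of degeneracy*; nondegeneracy means $\delta=0$. We shall use the following condition of general position:

$$XY\ne0\quad\text{for all nonzero }(u,X)\in K_{\mathbb C}\text{ and all nonzero }Y\in L_{\mathbb C}. \tag{G}$$

If $\delta=0$, (G) holds vacuously. If $\delta>0$, it implies $K\cap U=\{0\}$.

For an orthant, (G) fails exactly when some set of columns of $D$, containing all the columns of free or positive variables, is neither independent nor spanning. So for $\delta>0$ it says that those columns are independent and that every completion of them to $m$ columns is a basis. In the language of the simplex method, $\delta$ is then the number of basic variables equal to zero.

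THEOREM 4.1: *Let $C$ be as above and let $D$ be regular.*

(a) *$\kappa(D)$ is finite if and only if (G) holds.*

(b) *If (G) holds, then $\kappa(D)\le\max\{1,\delta-1\}$, with equality when $\nu\ge\delta+2$.*

(c) *If $k\ge2$ and $\nu\ge5$, then $\kappa(D)=1$ if and only if (G) holds and $\delta\le2$. If $k=1$, then $\kappa(D)=1$ if and only if (G) holds.*

For an orthant with $\delta>0$, (G) gives $\nu=\delta+k$. The theorem therefore determines $\kappa(D)$ for every regular system of ordinary nonlinear programming.

PROOF: We first identify $\mathcal V_j$ as the space of homogeneous fields of degree $j$ of the form

$$\big(w(x),\ G(x)X+XG(x)^{\mathsf T}\big), \tag{4.1}$$

with $w$ and $G$ polynomial and $G$ block diagonal. These fields are tangent, since a normal $Y$ at $(u,X)$ satisfies $XY=0$.

Conversely, let $\xi_b$ be the component of a tangent field in a block $X_b$. Then $\operatorname{tr}(\xi_b\operatorname{adj}X_b)$ vanishes at the points of $T$ where $X_b$ has corank one. These are Zariski dense in $\{\det X_b=0\}$, so this trace is divisible by $\det X_b$. Subtracting a polynomial multiple of $X_b$ from $\xi_b$, we can make the trace zero. By Józefiak's description of the relations among the submaximal minors [10], every symmetric polynomial solution of that equation has the form $GX_b+X_bG^{\mathsf T}$ with $G$ polynomial. This proves (4.1).

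The space $\mathbb R^m/D(U)$ is dual to $L$. Modulo maps with values in $D(U)$, the elements of $\mathcal P_j$ are therefore forms of bidegree $(j,1)$ on $K\times L$. The field (4.1) gives the form $2\operatorname{tr}(G(x)XY)$. Let $M_j$ be the space of complex forms of bidegree $(j,1)$ on $K\times L$, modulo the ideal generated by the entries of $XY$. Theorem 2.2 becomes

$$\kappa(D)\le j-1\iff M_j=0\qquad(j\ge2). \tag{4.2}$$

If (G) fails, the ideal has a zero $(x,Y)$ with both components nonzero, so $M_j\ne0$ for all $j$. Assume from now on that (G) holds. If $\delta=0$, then $M_j=0$ trivially. So assume also that $\delta\ge1$, and identify $K$ with its space of matrices $X$.

*The upper bound.* We show that $M_j=0$ for $j\ge\delta$. This is the classical vanishing associated with the Buchsbaum–Rim complex [4]; for related computations with hyperplane arrangements see [6].

By (G), the entries of $XY$ have no common zero on $\mathbb P^{k-1}\times\mathbb P^{\delta-1}$, so their Koszul complex of sheaves is exact. After twisting by $\mathcal O(j,1)$, its $p$-th term is a sum of copies of $\mathcal O(j-p,1-p)$. Its last map is onto on global sections, which means $M_j=0$, provided that

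$$H^{p-1}\big(\mathcal O(j-p,1-p)\big)=0\qquad(p\ge2).$$

We use the Künneth formula. For $2\le p\le\delta$, the second factor has no cohomology. For $p>\delta$, it contributes only in degree $\delta-1$, so the first factor must contribute in degree $p-\delta>0$. That requires $p-\delta=k-1$ and $j-p\le-k$, hence $j\le\delta-1$.

This proves (a) and the inequality in (b).

*Equality in (b).* We may assume $\delta\ge3$ and $\nu\ge\delta+2$, and we must show that $M_{\delta-1}\ne0$. We substitute squared slack variables. This leads to the Jacobian ring of an intersection of quadrics, and we adapt the duality argument known for such rings (compare [11]).

Let $Y_1,\dots,Y_\delta$ be a basis of $L$, put $Y(\lambda)=\sum\lambda_iY_i$, and let $v\in\mathbb C^\nu$. Let $R$ be the quotient of $\mathbb C[v,\lambda]$ by the $\nu+\delta$ forms

$$(Y(\lambda)v)_a,\qquad v^{\mathsf T}Y_iv. \tag{4.3}$$

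Let $X(v)$ be the block-diagonal part of $vv^{\mathsf T}$. At a common zero of (4.3) we have $X(v)\in K_{\mathbb C}$ and $X(v)Y(\lambda)=0$. By (G), there is no common zero on $\mathbb P^{\nu-1}\times\mathbb P^{\delta-1}$.

Call an element *even* if it is invariant under changing the sign of any block of $v$. The substitution $X=X(v)$ maps $M_{\delta-1}$ onto the even part of $R_{2\delta-2,\,1}$. Since $\nu-\delta-1\ge1$, it is enough to find a nonzero even element of $R_{2\delta-2,\,\nu-\delta-1}$.

Let $\mathcal K$ be the exact Koszul complex of (4.3), twisted by this last bidegree. Its term $\mathcal K_p$ is a sum of bundles

$$\mathcal O(2\delta-2-i-2l,\ \nu-\delta-1-i),\qquad i+l=p,\quad 0\le i\le\nu,\quad 0\le l\le\delta .$$

The spectral sequence with first terms $H^q(\mathcal K_p)$ converges to zero. Its differentials raise $q-p$ by one and commute with the sign changes. Put $e=\nu+\delta-2$.

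By Serre duality, the top row $q=e$ is dual to the part of bidegree $(2,1)$ of the Koszul complex of polynomials, with $p$ replaced by $\nu+\delta-p$. This identification respects the sign changes. Indeed, they act by their determinant both on the top exterior power of the generators and on $H^{\nu-1}(\mathcal O(-\nu))$, and the two signs cancel.

In bidegree $(2,1)$ there are no Koszul relations, but there is the nonzero even relation

$$\sum_a v_a\,(Y(\lambda)v)_a-\sum_i\lambda_i\,v^{\mathsf T}Y_iv=0 .$$

So the second page has a nonzero even class at $(p,q)=(e+1,e)$. No later differential can hit the top row. This class must therefore eventually map nontrivially to a position $(p,p)$ with $p<e$.

We claim that $H^p(\mathcal K_p)=0$ for $0<p<e$. A contribution $H^{\nu-1}\otimes H^0$ would require both $i\ge\nu-2$ and $i\le\nu-\delta-1$, which is impossible. A contribution $H^0\otimes H^{\delta-1}$ would require $i\ge\nu-1>\delta-1=p$, which is also impossible.

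Hence the second page has a nonzero even element at $(0,0)$. That term is $R_{2\delta-2,\,\nu-\delta-1}$, and (b) follows.

*Part (c).* If $k=1$, bilinear forms without a common zero span all bilinear forms, so $M_2=0$. Let $k\ge2$ and $\nu\ge5$. Part (b) settles the cases $\delta\le3$, so let $\delta\ge4$.

The block-diagonal symmetric matrices form a space of dimension $k+\delta$, and the skew ones a space of dimension $\sigma=k+\delta-\nu$. The linear functions $G$ from $K$ to block-diagonal matrices thus form a space of dimension $k(k+\delta+\sigma)$.

The map $G\mapsto\operatorname{tr}(G(X)XY)$ annihilates $G=\ell(X)I$ for each linear form $\ell$. It also annihilates $G=X\Omega$ for each block-diagonal skew $\Omega$. These span a space of dimension $k+\sigma$. To see this, note that by regularity $K$ contains a positive definite $X$, at which $X\Omega=\ell(X)I$ makes $\Omega$ symmetric and hence zero. Therefore

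$$\dim M_2\ \ge\ \tfrac12\delta k(k+1)-k(k+\delta+\sigma)+k+\sigma
=(k-1)\left[\tfrac12(\delta-4)(k-2)+\nu-4\right]>0 .$$

By (4.2), $\kappa(D)>1$. This completes the proof.

For ordinary nonlinear programs without redundant bounds, the obstruction belongs to the set $F$ itself. It persists if we drop the requirement that the change of variables preserve $C$.

COROLLARY 4.2: *Let $C$ be a product of lines and half-lines, and let $D$ be regular. Suppose that the active bounds define $\nu$ distinct facets of $LF$. If (G) holds and $\delta\le2$, then for every $C^\infty$ function $h$ with derivative $D$, a local $C^\infty$ diffeomorphism fixing $0$ carries $LF$ onto $F$. Otherwise there is a quadratic $h$ with derivative $D$ for which no local $C^2$ diffeomorphism fixing $0$ does so.*

PROOF: The first assertion follows from Theorem 4.1. In the remaining cases $\kappa(D)>1$, because if $\delta\ge3$ the facet assumption forces $k\ge2$. By Theorem 2.2, we can choose a homogeneous quadratic $q$ whose restriction to $K$ is not in the left side of (2.1) for $j=2$. Let $h=D-q$.

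Suppose that a $C^2$ diffeomorphism $\Phi$ fixing $0$ carries $LF$ onto $F$. Both sets have tangent cone $T\cap K$ [14, Th. 3.1], and $LF$ agrees with this cone near $0$. Replacing $\Phi$ by $\Phi\circ\Phi'(0)^{-1}$, we may therefore assume that $\Phi(y)=y+\xi(y)+o(|y|^2)$ with $\xi$ quadratic. From $h\circ\Phi=0$ on $LF$ we get $D\xi=q$ on $K$.

Let $y$ lie in the relative interior of the facet $x_a=0$ of $T\cap K$. For small $t>0$, the other active coordinates of $\Phi(ty)$ are positive. If its $a$-th coordinate were also positive, $F$ would be a manifold without boundary near $\Phi(ty)$. This is impossible, since $LF$ is not one near $ty$. Hence $\xi_a(y)=0$.

It follows that $\xi_a$ is divisible by $x_a$ on $K$, for each active index $a$. So $\xi|_K$ extends to a field in $\mathcal V_2$, contrary to the choice of $q$. This completes the proof.

For example, let $LF$ be the cone over a convex polygon with $\nu$ sides, described with one slack variable for each side. Then $k=3$ and $\delta=\nu-3$. Condition (G) holds because any three facet normals are independent. Thus $\kappa(D)=\max\{1,\nu-4\}$. Corners with three, four or five faces can always be straightened, although the last two are degenerate. Corners with six or more faces sometimes cannot.

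One might ask for the exact order in the semidefinite cases with $\nu<\delta+2$. We have not determined it in general. In particular, Theorem 4.1 does not decide linearizability when (G) holds with $\nu\le4$, $\delta\ge3$ and $k\ge2$. These cases involve finitely many patterns of block sizes and never occur for orthants. For any given $D$, (4.2) decides them by a rank computation.
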